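# The Exact Error Exponent of Gauge-Preconditioned Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the product of an $m\times K$ matrix $A$ and a $K\times n$ matrix $B$ can be reproduced by multiplying two $b$-bit matrices of the same shapes. Noise models give an error of order $2^{-b}$. Under these models, a change of gauge $(A,B)\mapsto(AT,T^{-1}B)$ improves only the constant. We prove that under deterministic round-to-nearest (RTN) it improves the exponent. For $K\le\min(m,n)$ and almost every input, the best well-conditioned gauge in a family $\mathcal G$ has error $2^{-\theta b+O(\log b)}$, where

$$\theta=1+\frac{\dim\mathcal G}{K(m+n-K)}.$$

The formula covers diagonal, orthogonal, and block-diagonal gauges, as well as the full group $\mathrm{GL}(K)$. For the full group, no code with the same number of bits has a larger exponent, whatever its decoder. In particular, almost every square matrix equals a product of two $b$-bit matrices to $2b-O(\log b)$ bits.

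The bounds are nonasymptotic. The RTN bound holds for arbitrary bounded inputs after a small Gaussian perturbation and depends only polylogarithmically on the dimensions. For Gaussian inputs, the best $b$-bit factors are within $O(\log b)$ bits per entry of the best code, uniformly in all dimensions. Finally, for $m=n=2K$, attaining the improved exponent in polynomial time would give a quantum algorithm for worst-case lattice problems.

**Table 1. Core notation.**

| Symbol | Description |
|---|---|
| $N=m+n$ | Number of rows of $A$ plus columns of $B$ |
| $d_*=K(N-K)$ | Dimension of the set of $m\times n$ matrices of rank $K$ |
| $b,\ q=2^{b-1}-1,\ \Delta,\ Q$ | Bit width, largest index, step, and entrywise RTN |
| $\mathcal G,\ s,\ h=\dim\mathcal G/K$ | Gauge family, block size, and parameters per coordinate |
| $\theta,\ \theta_*=N/(N-K)$ | Exponents of $\mathcal G$ and of $\mathrm{GL}(K)$ |
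| $\ell$ | Logarithmic factor, equal to $b+\ln N$ unless stated otherwise |
| $C,c$ | Positive absolute constants that may change between uses |

## 1 Introduction

A quantized matrix multiplication replaces $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$ by matrices $\hat A,\hat B$ with $b$-bit entries and returns $\hat A\hat B$. We determine how fast the smallest possible error decays with $b$.

A standard way to reduce the error is to round $AT$ and $T^{-1}B$ for a well-chosen invertible $T$. Sao et al. (2026a) call $T$ a *contraction gauge*. They compute the error exactly under independent rounding noise and optimize it over diagonal gauges. They leave open the full group, a theory for deterministic rounding, and the comparison with information-theoretic limits.

Two known lower bounds suggest that only constants are at stake. With dithered rounding, no gauge has a root-mean-square error of smaller order than $2^{-b}$ (Sao et al., 2026b). For Gaussian factors, the same holds for all codes that encode the two factors separately (Ordentlich and Polyanskiy, 2024).

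Neither bound applies to RTN with a gauge chosen from both factors, and a count suggests a different answer. A family $\mathcal G$ produces about $2^{b\dim\mathcal G}$ rounded pairs. Their products lie within about $2^{-b}$ of $AB$, in a set of dimension $d_*$. If they were evenly spread, the closest would be at distance $2^{-\theta b}$, where

$$\theta=1+\frac{\dim\mathcal G}{d_*}=1+\frac{h}{N-K}.\tag{1}$$

We prove that this exponent is correct. The difficulty is to show that products of integer matrices do not cluster. For $m=n=K=1$, this is already a form of the multiplication table problem.

| Gauge family | $\dim\mathcal G$ | $\theta$ when $m=n=K$ |
|---|---|---|
| Diagonal gauges (folds) | $K$ | $1+1/K$ |
| Block rotations, $\mathrm O(s)^{K/s}$ | $K(s-1)/2$ | $1+(s-1)/(2K)$ |
| Rotations, $\mathrm O(K)$ | $K(K-1)/2$ | $3/2-1/(2K)$ |
| Block transforms, $\mathrm{GL}(s)^{K/s}$ | $Ks$ | $1+s/K$ |
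| Full group, $\mathrm{GL}(K)$ | $K^2$ | $2$ |

**The exponent.** Theorem 3.1 attains (1) with one shared gauge, one fixed step, and no stored side information. Theorem 3.2 gives the matching lower bound for each family. Together they determine the exponent of almost every input (Corollary 3.3).

**Optimality among all codes.** For the full group, the lower bound holds for every code of the same length. Theorem 3.4 matches it with a loss that does not depend on the dimensions. Thus a single integer matrix multiplication is an optimal decoder, up to $O(\log b)$ bits per entry.

**Method.** We apply a second-moment argument to a random gauge (Section 4). The correlation between two gauges is bounded by the Gaussian mass of a lattice of rank $2K$. A reverse Minkowski inequality reduces this mass to a single dense sublattice, and we sum over all sublattices (Section 5).

**Computation.** Under a standard lattice assumption, these gauges cannot be found efficiently in large dimension when $m=n=2K$ (Theorem 6.1).

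**Scope.** These are high-rate results for generic inputs with both factors known. The logarithmic factors are not optimized, and we claim no gain at 4 or 8 bits. All proofs are in Appendix A.

## 2 Related Work

**Gauge selection under noise models.** Diagonal, orthogonal, and dense transforms are widely used before rounding (Xiao et al., 2023; Liu et al., 2025; Ma et al., 2024). Chen et al. (2026) derive near-optimal transforms for a stochastic model of the rounding error. Sao et al. (2026b) show that the expected squared error under dither is at least $\|AB\|_*^2/(6Kq^2)$ for every gauge, where $\|\cdot\|_*$ is the nuclear norm. Sao et al. (2026c) coordinate deterministic rounding decisions on a fixed grid. We keep the rounding rule fixed and minimize its realized error over the gauge.

**Symmetry as a means of compression.** The closest earlier work is that of Gribonval, Mary, and Riccietti (2023). They use the rescaling invariance of a rank-one product to find optimal floating-point factors. They also observe experimentally that rescaling improves the error decay of butterfly factorizations. The idea that an invariance can beat entrywise rounding is theirs. Koike-Akino (2026) searches the gauges of trained networks to shorten their compressed files. Saha et al. (2023) bound the error of low-rank, low-precision factorizations under randomized rounding. We prove matching exponents for noncommutative gauge groups, at every rank.

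**Coding limits.** Ordentlich and Polyanskiy (2024) determine the optimal distortion for Gaussian factors that are encoded separately. For $b\ge1$ bits per entry, the normalized mean squared error is at least $2\cdot2^{-2b}-2^{-4b}$. Our gauge sees both factors, so our benchmark is a code for the product itself.

**Geometry of numbers and hardness.** Our main tool is the reverse Minkowski method of Regev and Stephens-Davidowitz (2024). We need a form whose scale does not depend on the dimension, and we derive it from their method and results of Pisier (1989). Letwin, Reis, and Rothvoss (2026) have sharpened the reverse Minkowski theorem by another method, and we claim no novelty for this lemma. Our sublattice count is a crude but uniform version of that of Schmidt (1968). The hardness proof is the usual short-vector attack on continuous LWE (Bruna et al., 2021). Vafa and Vaikuntanathan (2025) prove related hardness results for perceptrons.

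## 3 The Rounded-Product Model and Its Exponent

### 3.1 Notation and quantizer

Throughout, $1\le K\le\min(m,n)$ and $b\ge2$. Hence $N\ge2K$, $K^2\le d_*$, $NK\le2d_*$, and $1\le\theta\le2$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The error of an approximation $M$ is

$$\operatorname{err}(M)=\frac{\|M-AB\|_F}{\sqrt{mnK}}.$$

For independent standard Gaussian factors, the denominator is the root-mean-square norm of $AB$.

All entries of both factors use the levels $\Delta\{-q,\dots,q\}$, with

$$\Delta=\ell^2/q,\qquad\text{so that}\qquad 2\ell^22^{-b}\le\Delta\le4\ell^22^{-b}.\tag{2}$$

The map $Q$ rounds each entry to a nearest multiple of $\Delta$. A gauge $T$ is *admissible* if $\|T\|,\|T^{-1}\|\le2$ and all entries of $AT$ and $T^{-1}B$ lie in $[-\ell^2,\ell^2]$. The last condition excludes overload.

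A *gauge family* is one of the block-diagonal groups $\mathrm{GL}(s)^{K/s}$ or $\mathrm O(s)^{K/s}$, where $s$ divides $K$. These have $h=s$ and $h=(s-1)/2$, respectively. Define

$$\mathcal E_b(\mathcal G)=\inf\big\{\operatorname{err}\big(Q(AT)\,Q(T^{-1}B)\big):\ T\in\mathcal G\text{ admissible}\big\}.$$

### 3.2 The exponent of a gauge family

We consider inputs

$$A=A_0+\sigma G_A,\qquad B=B_0+\sigma G_B,\qquad 0<\sigma\le1,\tag{3}$$

where $A_0,B_0$ are arbitrary matrices with entries in $[-1,1]$, and $G_A,G_B$ are independent standard Gaussian matrices.

**Theorem 3.1 (Gauge and RTN achievability).** *Let $\mathcal G$ be a gauge family, let $A,B$ follow (3), and suppose $\ell^{20}2^{-(\theta-1)b}\le\sigma$. With probability at least $1-C\ell^{-2}$, some admissible $T\in\mathcal G$ satisfies*

$$\max_{i,j}\big|\big(Q(AT)\,Q(T^{-1}B)-AB\big)_{ij}\big|\le\sigma^{-1}\ell^{20}\,2^{-\theta b}\sqrt K.$$

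*In particular, $\mathcal E_b(\mathcal G)\le\sigma^{-1}\ell^{20}2^{-\theta b}$.*

The hypothesis says exactly that the last bound is at most $2^{-b}$.

**Theorem 3.2 (Converse).** *Let $A,B$ be independent standard Gaussian matrices, and let $0<\eta\le1$.*

*(a) For every gauge family, $\Pr[\mathcal E_b(\mathcal G)<\eta\,\ell^{-2}2^{-\theta b}]\le C\eta^{1/6}$.*

*(b) For every fixed set $\mathcal M$ of at most $2^{bNK}$ real $m\times n$ matrices,*

$$\Pr\Big[\min_{M\in\mathcal M}\operatorname{err}(M)\le\eta\,2^{-\theta_*b}\Big]\le C\eta^{1/6}.$$

**Corollary 3.3 (Exact exponent).** *Fix $m,n,K$ and a gauge family of positive dimension. For Lebesgue-almost every $(A,B)$ and all sufficiently large $b$,*

$$\ell^{-14}2^{-\theta b}\le\mathcal E_b(\mathcal G)\le\ell^{20}2^{-\theta b}.$$

### 3.3 A dimension-free bound

The two quantized factors occupy $bNK$ bits. Theorem 3.2(b) therefore shows that $\mathrm{GL}(K)$ attains the best exponent of any code of that length. Rate–distortion theory, however, lets the dimensions grow with $b$ fixed. The next theorem covers that order of limits.

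**Theorem 3.4 (Dimension-free optimality of integer factors).** *Let $A,B$ be independent standard Gaussian matrices, and set $\Delta=b^2/q$. With probability at least $1-Cb^{-2}$, there are $\hat A\in\mathbb R^{m\times K}$ and $\hat B\in\mathbb R^{K\times n}$ with entries in $\Delta\{-q,\dots,q\}$ such that*

$$\operatorname{err}(\hat A\hat B)\le b^{20}\,2^{-\theta_*b}.$$

Here we do not assert that the factors arise by RTN from a gauge. For square products, the error is $2^{-2b+O(\log b)}$ in every dimension.

## 4 Averaging over Gauges

In this section and the next, $\ell$, $\Delta$, and $\epsilon>0$ are free parameters, and $\ell$ exceeds a large absolute constant. The inputs follow (3), with law $P$. We set $\lambda=\sigma/\Delta$ and assume $\lambda\ge\ell$.

### 4.1 Spread gauges

For $\beta\ge1$, call a random gauge $T$ *$\beta$-spread* if two conditions hold:

- $\|T\|,\|T^{-1}\|\le3$.
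- For every $K\times r$ matrix $F$ with orthonormal columns, both $TF$ and $T^\top F$ have Lebesgue densities at most $(\beta\sqrt K)^{Kr}$.

A smaller family has no such density, so we thicken it. The thickening will be small enough that RTN does not see it.

Let $W_s$ be an $s\times s$ matrix with independent $\mathcal N(0,1/s)$ entries, conditioned on $\|W_s\|\le4$. The unconditioned norm has mean at most $2$, so this event has probability at least $1/2$. Let $D\in\mathcal G$ have independent diagonal blocks. They are Haar distributed for an orthogonal family, and distributed as $I+W_s/8$ otherwise. In both cases $\|D\|\le3/2$ and $\|D^{-1}\|\le2$.

**Lemma 4.1 (Thickened families are spread).** *If $0<\kappa\le1/12$ and $W_K$ is independent of $D$, then $T=D(I+\kappa W_K)$ is $\beta$-spread with $\beta=C\kappa^{h/K-1}$.*

### 4.2 The planted law

We detect closeness to the grid with a periodic Gaussian:

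$$\phi(x)=\epsilon^{-1}e^{-\pi x^2/\epsilon^2},\qquad \psi(x)=\sum_{z\in\mathbb Z}\phi(x-z)=\sum_{u\in\mathbb Z}e^{-\pi\epsilon^2u^2}e^{2\pi\mathrm iux}.\tag{4}$$

On an array, $\phi$ and $\psi$ denote products over its entries. For a spread gauge $T$, put

$$f_T(A,B)=\psi(AT/\Delta)\,\psi(T^{-1}B/\Delta),\qquad Z(A,B)=\mathbb E_T\frac{f_T(A,B)}{\mathbb E_Pf_T}.$$

The *planted law* $P^*$ first draws $T$. It then draws $A,B$ and integer matrices $z_A,z_B$ with weight proportional to $\phi(\xi_A)\phi(\xi_B)\,dP$, where

$$\xi_A=AT/\Delta-z_A,\qquad \xi_B=T^{-1}B/\Delta-z_B.$$

Under $P^*$, the input has law $Z\,dP$. By Cauchy–Schwarz, every measurable set $\mathcal S$ of inputs satisfies

$$P(\mathcal S)\ge P^*(\mathcal S)^2/\,\mathbb E_PZ^2.\tag{5}$$

Given $T$, the rows of $(A,z_A)$ and the columns of $(B,z_B)$ are independent under $P^*$. Let $x$ be one row of $AT/\Delta$ or one column of $T^{-1}B/\Delta$, and write $x=z+\xi$ accordingly. Under $P$, it has law $\mathcal N(\mu,\Sigma)$ with $\lambda^2I/9\preceq\Sigma\preceq9\lambda^2I$.

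**Lemma 4.2 (Planted tails).** *We have $\mathbb E_Pf_T\ge(1-e^{-\ell^2})^{NK}$. For all $u,w\in\mathbb R^K$,*

$$\mathbb E^*\big[e^{u\cdot(x-\mu)+w\cdot\xi}\,\big|\,T\big]\le a\,e^{(u^\top\Sigma u+\epsilon^2|w|^2)/2},$$

*where we may take $a=2$ if $\ell\ge\ln N$, and $a=1$ if $\mu=0$.*

Thus the planted gauge places both factors within about $\epsilon$ steps of the grid. The following estimate transfers this property to the original law.

**Proposition 4.3 (Second moment).** *Let $T$ be $\beta$-spread. If $\epsilon\ge e^{-\ell}$ and $\epsilon\ge\ell^8(\beta/\lambda)^{K/(N-K)}$, then*

$$\mathbb E_PZ^2\le(1+\ell^{-2})\exp\big(NKe^{-10\ell}\big).$$

## 5 Correlated Gauges and Dense Sublattices

### 5.1 The correlation as a Gaussian mass

Let $T,T'$ be independent copies of a $\beta$-spread gauge. Set $V=T'^{-1}T$ and $\tau=\lambda/(3\epsilon)$. Expanding (4) gives

$$\mathbb E_P[f_Tf_{T'}]\le\Theta(V)^m\,\Theta(V^\top)^n,\qquad \Theta(V)=\sum_{u,v\in\mathbb Z^K}e^{-\pi\epsilon^2(|u|^2+|v|^2+\tau^2|Vu+v|^2)}.\tag{6}$$

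The sum is large when $V$ maps many integer vectors close to integer vectors. It is the Gaussian mass $\rho(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2}$ of the lattice $\Lambda=\mathbb Z^{2K}$, equipped with the displayed quadratic form.

We write $\det L$ for the covolume of a lattice in its span, with $\det\{0\}=1$. A sublattice is *primitive* if it contains every point of the ambient lattice in its span.

**Lemma 5.1 (Gaussian mass and the densest sublattice).** *There is an absolute constant $C_0\ge2$ such that, for $\omega\ge2$ and $t=C_0\ln\omega$, every lattice $\Lambda$ of rank $d$ satisfies*

$$\rho(\Lambda)\le e^{d/\omega}\max_{\Lambda'}\frac{t^{2\operatorname{rank}\Lambda'}}{\det\Lambda'}.$$

*The maximum is over primitive sublattices, including $\{0\}$.*

The loss in the fraction depends on the rank of the sublattice and not on $d$. This is what keeps the second moment small.

### 5.2 Summing over sublattices

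Let $\Gamma\subset\mathbb Z^{2K}$ be primitive of rank $r$, with ordinary Euclidean covolume $H(\Gamma)\ge1$. Let the columns of $U\in\mathbb R^{2K\times r}$ be an orthonormal basis of its span, and set $Y=[V,\,I]\,U$. The covolume of $\Gamma$ for the form in (6) is

$$H(\Gamma)\,\epsilon^r\det(I+\tau^2Y^\top Y)^{1/2}.\tag{7}$$

The first factor does not depend on $V$, and the last involves no arithmetic. We bound them separately.

**Lemma 5.2 (Sublattice count).** *For $1\le r\le d$ and $0<\delta\le1$, the primitive rank-$r$ sublattices of $\mathbb Z^d$ satisfy*

$$\sum_\Gamma H(\Gamma)^{-d-\delta}\le C^{dr}/\delta.$$

**Lemma 5.3 (Determinant moment).** *For every $U\in\mathbb R^{2K\times r}$ with orthonormal columns,*

$$\mathbb E\det(I+\tau^2Y^\top Y)^{-K}\le(C\beta/\tau)^{Kr}.$$

*The same bound holds with $V^\top$ in place of $V$.*

The $N$th moment of $\Theta$ leads to the sum of $H(\Gamma)^{-N}$ in dimension $d=2K$. Square products, where $N=2K$, lie exactly at its boundary of convergence.

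## 6 The Cost of Finding the Gauge

Let $m=n=2K$, so that $\theta_*=4/3$. For standard Gaussian inputs and $b=\lceil12\log_2K\rceil$, Theorem 3.1 gives a gauge with error at most $2^{-b}K^{-4+o(1)}$. Even a larger error is hard to reach.

**Theorem 6.1 (Computational barrier).** *Let $m=n=2K$ and $b=O(\log K)$. Suppose a polynomial-time algorithm receives independent standard Gaussian $A,B$ and, with probability at least $1/2$, returns $X\in\{-q,\dots,q\}^{m\times K}$ and $Y\in\mathbb R^{K\times n}$ with*

$$\operatorname{err}(XY)\le2^{-b}K^{-3}.$$

*Then a polynomial-time quantum algorithm approximates the lattice problems GapSVP and SIVP within polynomial factors in the worst case.*

Real inputs are treated as in Bruna et al. (2021). The theorem applies to any rounding method, even one that leaves the second factor unquantized.

## 7 Discussion

### 7.1 Deterministic rounding

The dither model describes a gauge chosen without knowledge of the rounding errors. An exact RTN optimizer selects among exponentially many error patterns, and (1) measures the value of that selection. The gain is largest when $K$ is comparable to $m+n$. If one gauge must serve an unbounded stream of activation rows, then $m\to\infty$ and $\theta\to1$.

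### 7.2 Genericity and logarithmic losses

Some genericity is necessary. If the last row of $A$ is $1/(4q)$ times its first row, every admissible gauge rounds the last row to zero. The error in that output row is then of order $2^{-b}$.

Some loss in Theorem 3.4 is also necessary. For $m=n=K=1$ there are only $o(q^2)$ distinct products, by Erdős's multiplication table theorem (see Ford, 2008). Hence no fixed step gives error $O(2^{-2b})$ with probability bounded away from zero.

### 7.3 Open problems

We do not know whether the $O(\log b)$ gap falls to $O(1)$ or $o(1)$ bits as the dimensions grow. The exponent for $K>\min(m,n)$ is not determined here. Neither is the complexity of the square case, since the proof of Theorem 6.1 needs $m>K$.

## 8 Conclusion

Under deterministic rounding, the dimension of a gauge family determines its error exponent. The full group reaches the exponent of the best possible code, and for square products it doubles the number of accurate bits. For rectangular products with $m=n=2K$, a standard lattice assumption places this gain beyond polynomial-time algorithms.

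## A Proofs

**Lemma 4.1 (thickened families are spread).** The norm bounds follow from $\|\kappa W_K\|\le1/3$.

Fix $D$, and remove the conditioning on $W_K$ at the cost of a factor $2$. Then $TF$ and $T^\top F$ are Gaussian, with means $DF$ and $D^\top F$. Their covariance eigenvalues lie between $\kappa^2/(4K)$ and $4\kappa^2/K$. Since $D^\top$ has the law of $D$, both densities at a point $Y$ are at most

$$2\,(2\sqrt K/\kappa)^{Kr}\;\mathbb E_D\exp\Big(-\frac{K\|Y-DF\|_F^2}{8\kappa^2}\Big).$$

It suffices to bound the expectation by $2^K(16\kappa)^{hr}$.

Consider one block $D_j$ and the corresponding $s$ rows $F_j,Y_j$ of $F,Y$. Let $1\ge p_1\ge\dots\ge p_s\ge0$ be the eigenvalues of $F_jF_j^\top$, with orthonormal eigenvectors $e_i$. The singular value decomposition gives fixed vectors $y_i$ with

$$\|Y_j-D_jF_j\|_F^2\ge\sum_ip_i|D_je_i-y_i|^2.$$

We claim that, given $D_je_1,\dots,D_je_{i-1}$, every $a\ge0$ satisfies

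$$\mathbb E\,e^{-a|D_je_i-y_i|^2}\le\big(1+a/(32K)\big)^{-k_i/2}.\tag{8}$$

Here $k_i=s$ for a Gaussian block and $k_i=s-i$ for a Haar block.

For Gaussian blocks, we first remove the conditioning, at a total cost of at most $2^K$. The vectors $D_je_i$ are then independent with laws $\mathcal N(e_i,I/(64s))$, and (8) follows from a Gaussian integral.

For a Haar block, $D_je_i$ is conditionally uniform on a unit sphere of dimension $k=k_i$. The case $k=0$ is trivial. For $k\ge1$, a ball of radius $x$ contains at most a fraction $x^k$ of the sphere, because surface area is monotone on convex bodies. Hence $|D_je_i-y_i|^2$ stochastically dominates $X\sim\mathrm{Beta}(k/2,1)$. If $X'\sim\mathrm{Gamma}(k/2+1)$ is independent of $X$, then $XX'\sim\mathrm{Gamma}(k/2)$. Jensen's inequality gives

$$\mathbb Ee^{-aX}\le\mathbb Ee^{-aXX'/(k/2+1)}=\Big(1+\frac a{k/2+1}\Big)^{-k/2},$$

which proves (8).

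Take $a=Kp_i/(8\kappa^2)$. Since $1+px\ge(1+x)^p$ for $p\in[0,1]$ and $x\ge0$, the right side of (8) is at most $(1+(16\kappa)^{-2})^{-p_ik_i/2}$. Both $p_i$ and $k_i$ are nonincreasing, and the $k_i$ have mean $h$. Chebyshev's sum inequality therefore gives $\sum_ip_ik_i\ge h\sum_ip_i$. Over all blocks, the $p_i$ sum to $r$. Multiplying the bounds completes the proof. $\square$

**Lemma 4.2 (planted tails).** Let $J(y)=\mathbb E_P\psi(x+y)$. Under $P$, write $x$ as a Gaussian vector plus an independent $\mathcal N(0,\lambda^2I/9)$ vector. By (4), averaging over the second summand replaces each factor of $\psi$ by a number within

$$\sum_{u\ne0}e^{-2\pi^2\lambda^2u^2/9}\le e^{-\ell^2}$$

of $1$. Thus $(1-e^{-\ell^2})^K\le J(y)\le(1+e^{-\ell^2})^K$ for all $y$. Independence of the $N$ rows and columns gives the first claim.

Put $v=\epsilon^2/(2\pi)$. Completing the square in the density of $x$ and in $\phi$ gives

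$$\mathbb E^*\big[e^{u\cdot(x-\mu)+w\cdot\xi}\,\big|\,T\big]=\frac{J(\Sigma u-vw)}{J(0)}\,e^{(u^\top\Sigma u+v|w|^2)/2}.$$

If $\ell\ge\ln N$, the ratio is at most $2$. If $\mu=0$, then $J$ has positive Fourier coefficients, so the ratio is at most $1$. $\square$

**Lemma 5.1 (Gaussian mass and the densest sublattice).** Let $\gamma$ be the measure with density $e^{-\pi|x|^2}$, and let $\mathcal V(L)$ be the Voronoi cell of $L$. For primitive $L'\subset L$, let $L/L'$ be the projection of $L$ orthogonal to $L'$. A lattice is *weakly stable* if all its sublattices have determinant at least $1$. It is *stable* if, in addition, its own determinant is $1$.

We use four facts from Regev and Stephens-Davidowitz (2024).

1. For primitive $L'\subset L$, we have $\rho(L)\le\rho(L')\rho(L/L')$ and $\gamma(\mathcal V(L))\ge\gamma(\mathcal V(L'))\,\gamma(\mathcal V(L/L'))$. Also $\rho(L)\,\gamma(\mathcal V(L))\le1$.
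2. The stable lattices in $\mathbb R^d$ form a compact subset of the determinant-one lattices. Each boundary point $L$ has a proper nonzero primitive sublattice $L'$ with $L'$ and $L/L'$ stable. Every weakly stable lattice has a filtration by primitive sublattices whose successive quotients are stable lattices dilated by factors at least $1$.
3. If $L$ locally minimizes $\gamma(t\mathcal V(L))$ among determinant-one lattices, then $\gamma(t\mathcal V(L))\ge\gamma(tg\mathcal V(L))$ for all $g\in\mathrm{SL}(d)$. This combines their gradient formula for Voronoi cells with a theorem of Bobkov (2011).
4. Every stable lattice of rank $d$ satisfies $\gamma(C\ln(2d)\,\mathcal V(L))\ge2/3$.

We also use two facts about a symmetric convex body $\mathcal K\subset\mathbb R^d$ (Pisier, 1989).

5. There is an ellipsoid $\mathcal B$ such that, for all $\nu\ge1$, at most $e^{C_1d/\nu}$ translates of $\nu\mathcal B$ cover $\mathcal K$, and at most that many translates of $\nu\mathcal K$ cover $\mathcal B$. Here $C_1\ge1$ is absolute.
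6. If $\mathcal K$ lies between a centered ellipsoid and its $w$-fold dilate, then some $g\in\mathrm{SL}(d)$ satisfies $\gamma(C\ln(1+w)\operatorname{vol}(\mathcal K)^{-1/d}g\mathcal K)\ge1/2$. This is the $MM^*$ estimate with $K$-convexity constant $C\ln(1+w)$, followed by the Urysohn and Markov inequalities.

We first show, by induction on $d$, that every stable $L$ of rank $d$ satisfies

$$\gamma(t\mathcal V(L))\ge e^{-d/\omega}.\tag{9}$$

Suppose $d\le\omega$. For large $C_0$, Fact 4 gives $\gamma(\frac t2\mathcal V(L))\ge2/3$. Nonzero vectors of $L$ have length at least $1$, so $\mathcal V(L)$ contains the ball of radius $1/2$. Hence $t\mathcal V(L)$ contains the $t/4$-neighborhood of $\frac t2\mathcal V(L)$. By Gaussian isoperimetry, its measure is at least

$$1-e^{-\pi t^2/16}\ge1-\frac1{2\omega}\ge e^{-1/\omega}.$$

Suppose $d>\omega$, and let $L$ minimize the left side of (9) among stable lattices. If $L$ is a boundary point, Facts 1 and 2 and induction give (9). Otherwise Fact 3 applies. Take $\mathcal K=\mathcal V(L)$, its ellipsoid $\mathcal B$ from Fact 5, and $\nu=4C_1\omega$. Set

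$$\mathcal K'=(\mathcal K\cap\nu\mathcal B)+\mathcal B/\nu.$$

This body lies between $\mathcal B/\nu$ and $2\nu\mathcal B$. Among translates of $\nu\mathcal B$, the centered one has the largest intersection with $\mathcal K$. Since $\operatorname{vol}\mathcal K=1$, it follows that $\operatorname{vol}\mathcal K'\ge e^{-d/(4\omega)}$. Fact 6 therefore gives $g\in\mathrm{SL}(d)$ with $\gamma(\frac t2g\mathcal K')\ge1/2$, provided $C_0$ is large.

The body $\mathcal K'$ is covered by at most $e^{d/(4\omega)}$ translates of $2\mathcal K$. Translating a symmetric convex body cannot increase its Gaussian measure. Hence

$$\gamma(t\mathcal K)\ge\gamma(tg\mathcal K)\ge\tfrac12e^{-d/(4\omega)}\ge e^{-d/\omega}.$$

This proves (9). Facts 1 and 2 now give $\rho(tL)\le e^{d/\omega}$ for every weakly stable $L$ of rank $d$.

Finally, put $L=\Lambda/t$. Let $L'$ be a sublattice of least determinant, and let $r$ be its rank. It is primitive, and minimality makes $L/L'$ weakly stable. The dual $L'^*$ is also weakly stable, since a primitive $M\subset L'^*$ has determinant $\det(L'\cap M^\perp)/\det L'\ge1$. By monotonicity and Poisson summation,

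$$\rho(tL')\le\rho(L'/t)=\frac{t^r}{\det L'}\,\rho(tL'^*)\le\frac{t^{2r}}{\det(tL')}\,e^{r/\omega}.$$

Multiply by $\rho(t(L/L'))\le e^{(d-r)/\omega}$ and apply Fact 1. $\square$

**Lemma 5.2 (sublattice count).** Let $M\in\mathbb Z^{d\times r}$ be a basis of $\Gamma$. Choose a set $I$ of $r$ rows that maximizes $a=|\det M_I|$. Cauchy–Binet gives $a\le H(\Gamma)$, and $\Gamma_I=M_I\mathbb Z^r$ has index $a$ in $\mathbb Z^r$.

By Cramer's rule, the rows of $MM_I^{-1}$ lie in $[-1,1]^r$. They also lie in $\Gamma_I^*$, which is a union of $a$ cosets of $\mathbb Z^r$. Given $I$ and $\Gamma_I$, each of the $d-r$ rows outside $I$ therefore has at most $3^ra$ possible values. These data determine $\Gamma$.

Hermite normal form gives $\sum_{\Gamma_I}a^{-x}=\zeta(x)\zeta(x-1)\cdots\zeta(x-r+1)$ for $x>r$, where the sum is over all finite-index sublattices of $\mathbb Z^r$. Thus

$$\sum_\Gamma H(\Gamma)^{-d-\delta}\le2^d3^{dr}\sum_{\Gamma_I}a^{-r-\delta}=2^d3^{dr}\prod_{i=1}^r\zeta(i+\delta)\le C^{dr}/\delta.\qquad\square$$

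**Lemma 5.3 (determinant moment).** We have $\|V\|\le9$. Let $F$ have $j$ orthonormal columns, and condition on $T'$. Then $VF=T'^{-1}(TF)$ has density at most $(3\beta\sqrt K)^{Kj}$. Write $T'^{-\top}F=F'R$, where $F'$ has orthonormal columns and $|\det R|\ge3^{-j}$. Then $V^\top F=(T^\top F')R$ obeys the same density bound. We use only these properties, so it suffices to treat $V$.

Split $U$ into upper and lower blocks, so that $Y=VU_1+U_2$. After rotating the columns of $U$, we may assume that $U_1$ has orthogonal columns, of lengths $c_i\le1$. Then $U_2$ has orthogonal columns of lengths $\sqrt{1-c_i^2}$. Write the nonzero columns of $U_1$ as $c_if_i$, and let $j\le\min(r,K)$ be their number.

Let $Y_1$ consist of the $r_1\le K$ columns of $Y$ with $c_i\ge1/20$. Let $Y_2$ consist of the other $r_2$ columns. For every unit vector $x$,

$$|Y_2x|\ge\sqrt{1-1/400}-9/20\ge1/2.$$

Hence $J=I_K+\tau^2Y_2Y_2^\top$ has $\det J\ge\max\{1,(\tau/2)^{2r_2}\}$. Also $\det(I+\tau^2Y^\top Y)=\det(J+\tau^2Y_1Y_1^\top)$.

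For positive definite $S$ and $p\ge K+1$, a change of variables gives

$$\int_{\mathbb R^K}\det(S+\tau^2yy^\top)^{-p/2}\,dy=\frac{(\det S)^{-(p-1)/2}}{\tau^K}\int_{\mathbb R^K}\frac{dy}{(1+|y|^2)^{p/2}}.$$

The last integral is at most $\pi^{(K+1)/2}/\Gamma(\frac{K+1}2)\le(C/\sqrt K)^K$. Apply this identity to the columns of $Y_1$, with $p=2K,2K-1,\dots,2K-r_1+1$. We obtain

$$\int\det(J+\tau^2Y_1Y_1^\top)^{-K}dY_1\le\Big(\frac C{\tau\sqrt K}\Big)^{Kr_1}(\det J)^{-(2K-r_1)/2}\le\Big(\frac C{\tau\sqrt K}\Big)^{Kr_1}\Big(\frac2\tau\Big)^{Kr_2}.$$

Now bound the joint density of the $Vf_i$ by $(3\beta\sqrt K)^{Kj}$. Changing variables from $Vf_i$ to a column of $Y_1$ costs at most $20^K$. Each of the other $j-r_1$ vectors $Vf_i$ lies in a ball of radius $9$, whose volume is at most $(C/\sqrt K)^K$. The powers of $\sqrt K$ cancel, leaving $C^{Kr}\beta^{Kj}\tau^{-Kr}\le(C\beta/\tau)^{Kr}$. $\square$

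**Proposition 4.3 (second moment).** For a row $a$ of $A$, equation (4) and the Gaussian characteristic function give

$$\mathbb E_P\,\psi(aT/\Delta)\psi(aT'/\Delta)\le\sum_{u,v\in\mathbb Z^K}e^{-\pi\epsilon^2(|u|^2+|v|^2)}e^{-2\pi^2\lambda^2|Tu+T'v|^2}.$$

This is at most $\Theta(V)$, because $|Tu+T'v|\ge|Vu+v|/3$. For a column of $B$, use $|T^{-\top}u+T'^{-\top}v|\ge|u+V^\top v|/3$. Independence proves (6).

Apply Lemma 5.1 with $\omega=e^{11\ell}$, so that $t\le C\ell$ and $t^2/\epsilon\le e^{2\ell}$. By (7), a rank-$r$ sublattice with $H(\Gamma)>e^{2\ell r}$ contributes less than $1$ to the maximum and can be discarded. Since $N\ge2K$,

$$\Theta(V)^N\le e^{2KN/\omega}\Big[1+\sum_{r=1}^{2K}\Big(\frac{t^2}\epsilon\Big)^{rN}\sum_{\substack{\operatorname{rank}\Gamma=r\\H(\Gamma)\le e^{2\ell r}}}H(\Gamma)^{-2K}\det(I+\tau^2Y^\top Y)^{-K}\Big].$$

Lemma 5.2 with $\delta=1/\ell$ bounds the truncated sum of $H(\Gamma)^{-2K}$ by $e^{2r}C^{Kr}\ell$. By Lemma 5.3, the bracket has expectation at most

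$$1+\ell\sum_{r\ge1}\Big[\Big(\frac{t^2}\epsilon\Big)^N\Big(\frac{C\beta\epsilon}\lambda\Big)^K\Big]^r.$$

The hypothesis on $\epsilon$ and the inequality $N\le2(N-K)$ give $(\beta\epsilon/\lambda)^K\le(\epsilon/\ell^4)^N$. Since $N\ge2$, the expectation is at most

$$1+\ell\sum_{r\ge1}(C\ell^{-2})^{Nr}\le1+\ell^{-2}.$$

The same bound holds for $V^\top$. Hölder's inequality in (6) and Lemma 4.2 now give

$$\mathbb E_PZ^2\le(1-e^{-\ell^2})^{-2NK}\,e^{2NKe^{-11\ell}}\,(1+\ell^{-2}),$$

which implies the claim. $\square$

**Theorem 3.1 (gauge and RTN achievability).** By enlarging $C$, we may assume that $\ell=b+\ln N$ is large. Take $T=D(I+\kappa W_K)$ from Lemma 4.1, with

$$\kappa=2^{-b}/\ell,\qquad\epsilon=\ell^{12}\sigma^{-1}2^{-(\theta-1)b}.$$

The hypothesis and (2) give $e^{-\ell}\le\epsilon\le\ell^{-8}$ and $\lambda\ge\ell$. Moreover,

$$\frac\beta\lambda=\frac{C\kappa^{h/K}\Delta}{\kappa\sigma}\le\ell^4\sigma^{-1}2^{-bh/K}.$$

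Since $K/(N-K)\le1$, Proposition 4.3 applies. As $NK\le e^{2\ell}$, it gives $\mathbb E_PZ^2\le1+2\ell^{-2}$. By (5), it suffices to show that $D$ is a suitable gauge with $P^*$-probability at least $1-\ell^{-2}$.

We need one observation. Let $E$ be a random $k\times k$ matrix whose law is invariant under orthogonal conjugation, with $\|E\|\le a$. For a fixed vector $x$,

$$\Pr\big[\|Ex\|_\infty>a\ell\|x\|_\infty\big]\le2k\,e^{-(\ell-1)^2/4}.\tag{10}$$

This is trivial for $k=1$. Otherwise, write $Ex=\alpha x+y$ with $y\perp x$. Then $|\alpha|\le a$ and $|y|\le a\sqrt k\|x\|_\infty$, and the law of $y$ is rotation invariant in $x^\perp$. A unit linear functional on the unit sphere of $\mathbb R^{k-1}$ exceeds $w$ in absolute value with probability at most $2e^{-(k-1)w^2/2}$. This proves (10).

Apply (10) to the blocks of $D^\top$ and $D^{-1}$. Then, conditionally on $D$, apply it to $\kappa W_K^\top$ and $(I+\kappa W_K)^{-1}-I$, which have norm at most $6\kappa$. This controls the contributions of $A_0$ and $B_0$ below. Lemma 4.2, applied conditionally on $(D,W_K)$, controls $A-A_0$, $B-B_0$, and the residuals. A union bound shows that the following hold outside an event of $P^*$-probability $CN^2e^{-c\ell^2}\le\ell^{-2}$.

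1. All entries of $\xi_A$ and $\xi_B$ have magnitude at most $\epsilon\ell\le1/8$.
2. All entries of $AD$ and $D^{-1}B$ have magnitude at most $4\ell$.
3. All entries of $A(T-D)$ and $(T^{-1}-D^{-1})B$ have magnitude at most $C\kappa\ell^2\le\Delta/8$.
4. We have $|\xi\cdot w|\le\epsilon\ell|w|$ whenever $\xi$ is a row of $\xi_A$ and $w$ is a column of $T^{-1}B$. The same holds whenever $\xi$ is a column of $\xi_B$ and $w$ is a row of $z_A$.

Property 4 uses the conditional independence of the two factors.

Property 2 makes $D$ admissible. By properties 1 and 3, the matrices $AD/\Delta$ and $D^{-1}B/\Delta$ are entrywise within $1/4$ of $z_A$ and $z_B$. Hence $Q(AD)=\Delta z_A$ and $Q(D^{-1}B)=\Delta z_B$. Since $AB=(AT)(T^{-1}B)$,

$$AB-Q(AD)\,Q(D^{-1}B)=\Delta\xi_A\,(T^{-1}B)+(\Delta z_A)(\Delta\xi_B).$$

The entries of $T^{-1}B$ and $\Delta z_A$ have magnitude at most $\ell^2$. By property 4, each entry on the right has magnitude at most

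$$2\Delta\epsilon\ell^3\sqrt K\le8\ell^{17}\sigma^{-1}2^{-\theta b}\sqrt K.\qquad\square$$

**Theorem 3.2 (converse).** Set $\alpha=\eta^{1/3}$. Choose $\lfloor n/K\rfloor$ disjoint $K\times K$ column blocks $B_j$ of $B$. Call a block *good* if $|\det B_j|\ge(\alpha\sqrt K)^K$. Let $\Omega$ be the event that

- $\det(A^\top A)\ge(\alpha^2m)^K$,
- at least half of the blocks are good, and
- $\|B\|_F\le\sqrt{nK}/\alpha$.

For a standard Gaussian $k\times K$ matrix $G$ with $k\ge K$, the determinant of $G^\top G$ is a product of independent variables $\chi^2_k,\dots,\chi^2_{k-K+1}$. We have $\mathbb E(\chi_j^2)^{-1/4}\le Cj^{-1/4}$ and $\prod_{i=0}^{K-1}(k-i)\ge(k/e)^K$. Markov's inequality gives

$$\Pr[\det(G^\top G)<(\alpha^2k)^K]\le(C\sqrt\alpha)^K.$$

Applying Markov's inequality also to the number of bad blocks and to $\|B\|_F^2$ gives $\Pr(\Omega^c)\le C\sqrt\alpha$.

We claim that, for all fixed matrices $M,B^\circ$ and all $\delta,R>0$,

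$$\Pr\big[\Omega,\ \operatorname{err}(M)\le\delta,\ \|B-B^\circ\|_F\le R\sqrt{nK}\big]\le C^{NK}R^{K^2}(\delta/\alpha)^{d_*}.\tag{11}$$

The Gaussian density is at most $1$, so it suffices to bound Lebesgue volume. A ball of radius $x\sqrt L$ in $\mathbb R^k$ has volume at most $x^ke^{\pi L}$, by comparison with $\int e^{-\pi|y|^2/x^2}dy$.

On the event in (11), there are at least $n/(4K)$ good blocks. One of them therefore satisfies $\|AB_j-M_j\|_F\le2\delta K\sqrt m$, where $M_j$ is the matching block of $M$. Fix its index, at the cost of a factor $n$, and integrate in the following order.

- Given $A$, the other $n-K$ columns of $B$ lie in an ellipsoid of volume at most $(\delta/\alpha)^{K(n-K)}e^{\pi nK}$.
- Given $B_j$, the matrix $A$ lies in an ellipsoid of volume at most $(2\delta/\alpha)^{mK}e^{\pi mK}$.
- The block $B_j$ lies in a ball of volume at most $R^{K^2}e^{\pi nK}$.

The product of these bounds proves (11).

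For (b), take $B^\circ=0$, $R=1/\alpha$, and $\delta=\eta2^{-\theta_*b}$. Since $\theta_*d_*=NK$, summing (11) over $\mathcal M$ gives at most

$$(C2^{\theta_*b}\delta/\alpha^2)^{d_*}=(C\eta^{1/3})^{d_*}.$$

For (a), the set $\{T\in\mathcal G:\|T\|\le2\}$ has an operator-norm $2^{-b}$-net with at most $2^K(C2^b)^{\dim\mathcal G}$ points. For general linear blocks, this is the usual volume bound. An element of an orthogonal family is a diagonal sign matrix times the exponential of a block-diagonal skew matrix of norm at most $\pi$. The exponential is $1$-Lipschitz on skew matrices, so the volume bound applies there too.

Let $T$ be admissible, with rounded factors $\hat A,\hat B$ and nearest net point $T_0$. Then

$$\|B-T_0\hat B\|_F\le\|T\|\,\|T^{-1}B-\hat B\|_F+2^{-b}\|\hat B\|_F\le2\Delta\sqrt{nK}.$$

Apply (11) with $M=\hat A\hat B$, $B^\circ=T_0\hat B$, $R=2\Delta$, and $\delta=\eta\ell^{-2}2^{-\theta b}$. Sum over the net and over the at most $2^{bNK}$ rounded pairs. Since $\theta d_*=NK-K^2+\dim\mathcal G$, the total is at most

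$$(C\ell^22^{\theta b}\delta/\alpha)^{d_*}=(C\eta^{2/3})^{d_*}.$$

Adding $\Pr(\Omega^c)$ proves both parts for small $\eta$. For other $\eta$ they hold after enlarging $C$. $\square$

**Corollary 3.3 (exact exponent).** Apply Theorem 3.1 to standard Gaussian inputs. Its hypothesis holds for large $b$, because $\theta>1$. Apply Theorem 3.2(a) with $\eta=\ell^{-12}$. The failure probabilities are $O(b^{-2})$, so Borel–Cantelli applies. Gaussian and Lebesgue measure have the same null sets. $\square$

**Theorem 3.4 (dimension-free optimality).** We may assume that $b$ is large. For any gauge,

$$AB-\hat A\hat B=(AT-\hat A)(T^{-1}B)+\hat A(T^{-1}B-\hat B).\tag{12}$$

Suppose first that $(\theta_*-1)b\le1$. Take $T=I$ and round each entry to the nearest level. The entries of each matrix on the right of (12) are independent and symmetric, and the rounding errors have variance at most $C\Delta^2$. Hence $\mathbb E\operatorname{err}^2\le C\Delta^2$. With probability at least $1-Cb^{-2}$, the error is at most $b\Delta\le8b^32^{-\theta_*b}$.

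We may now assume $N\le(b+1)K$. Set $\ell=b$, $\lambda=1/\Delta$, and $\epsilon=b^{12}2^{-(\theta_*-1)b}$. Take $T$ from Lemma 4.1 with $\mathcal G=\mathrm{GL}(K)$ and $\kappa=1/12$. Then $\beta\le C$, and Proposition 4.3 applies. Under $P^*$, let $\bar z$ denote $z$ clipped entrywise to $[-q,q]$. Put $\hat A=\Delta\bar z_A$ and $\hat B=\Delta\bar z_B$.

Fix $T$ and one row or column $x=z+\xi$. Lemma 4.2 holds with $a=1$. In particular, $z$ is sub-Gaussian with variance proxy $10\lambda^2$. Since $q=b^2\lambda$,

$$\mathbb E^*(x_k-\bar z_k)^2\le C\epsilon^2+C\lambda^2e^{-cb^4}\le C\epsilon^2,\qquad\mathbb E^*(u\cdot x)^2\le C\lambda^2|u|^2.\tag{13}$$

We also need

$$\mathbb E^*(u\cdot\bar z)^2\le C\lambda^2|u|^2.\tag{14}$$

We prove this with a decomposition in the manner of Bauerschmidt and Bodineau (2019). The law of $z$ on $\mathbb Z^K$ is proportional to $\exp(-z^\top\Sigma_1^{-1}z/2)$, where $\Sigma_1=\Sigma+\epsilon^2I/(2\pi)$. Write $\Sigma_1=b^2I+\Sigma_2$, with $0\prec\Sigma_2\preceq10\lambda^2I$. Then $z$ is a marginal of the law on $\mathbb R^K\times\mathbb Z^K$ proportional to

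$$\exp\big(-y^\top\Sigma_2^{-1}y/2-|z-y|^2/(2b^2)\big).$$

Let $g(y)=\ln\sum_{j\in\mathbb Z}e^{-(j-y)^2/(2b^2)}$. Poisson summation gives $|g''|\le e^{-b^2}$. Given $y$, the $z_k$ are independent, with variances $b^2+b^4g''(y_k)\le2b^2$. Clipping does not increase variance, so

$$\Big|\frac{d}{dy_k}\mathbb E[\bar z_k\mid y]\Big|=b^{-2}\big|\operatorname{Cov}(\bar z_k,z_k\mid y)\big|\le2.$$

The negative log-density of $y$ has Hessian at least $\Sigma_2^{-1}-e^{-b^2}I\succeq I/(20\lambda^2)$. The Poincaré inequality for strongly log-concave measures and the law of total variance give

$$\operatorname{Var}(u\cdot\bar z)\le(2b^2+80\lambda^2)|u|^2.$$

The mean vanishes by symmetry, which proves (14).

The two factors are independent given $T$. Equations (12)–(14) therefore give $\mathbb E^*\operatorname{err}(\hat A\hat B)^2\le C\Delta^2\epsilon^2$. By Lemma 4.2, $u^\top Bw$ is sub-Gaussian with variance proxy $1$ for all unit vectors $u,w$. Taking $1/4$-nets of both spheres gives $P^*[\|B\|>b\sqrt N]\le2\cdot9^Ne^{-b^2N/8}$. The same bound holds for $A$ under $P$.

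Let $\mathcal S$ be the set of inputs that have $\|B\|\le b\sqrt N$ and admit $b$-bit factors with error at most $b\Delta\epsilon\le4b^{15}2^{-\theta_*b}$. We have shown that $P^*(\mathcal S)\ge1-Cb^{-2}$. By (5),

$$P(\mathcal S)\ge(1-Cb^{-2})\exp(-NKe^{-10b}).$$

If $NK\le e^{9b}$, this proves the theorem.

Otherwise we combine the second moment with concentration, as in Frieze (1990). Gaussian concentration gives

$$P(\mathcal S)\,P[\operatorname{dist}((A,B),\mathcal S)>R]\le e^{-R^2/4}.$$

Take $R=\sqrt{NK}\,e^{-4b}$. With probability at least $1-2\exp(-e^b/8)$, the input is within Frobenius distance $R$ of some $(A',B')\in\mathcal S$. If also $\|A\|\le b\sqrt N$, then

$$\frac{\|AB-A'B'\|_F}{\sqrt{mnK}}\le\frac{R(\|A\|+\|B'\|)}{\sqrt{mnK}}\le2b(b+1)e^{-4b}\le2^{-2b}.$$

The factors that serve $(A',B')$ therefore serve $(A,B)$, with error at most $b^{20}2^{-\theta_*b}$. $\square$

**Theorem 6.1 (computational barrier).** Let the rows of a matrix $S$ be independent, with density $e^{-\pi|y|^2}$ on $\mathbb R^K$. Continuous LWE asks us to distinguish $(S,\zeta)$, where

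$$\zeta=2\sqrt K\,Sw+g\pmod 1,$$

from $S$ paired with an independent uniform vector. Here $w$ is a hidden uniformly random unit vector, and $g$ has independent $\mathcal N(0,\delta^2/(2\pi))$ entries. Bruna et al. (2021) prove that if $0<\delta<1$ and $1/\delta$ is polynomially bounded, then a polynomial-time distinguisher yields the stated quantum algorithm. We use $2K$ samples and $\delta=2^{-b}/K$.

The kernel of $S^\top$ is a uniformly random $K$-dimensional subspace of $\mathbb R^{2K}$. Let $O$ be a uniformly random orthonormal basis of it. Set $A=O(G^\top G)^{1/2}$, where $G$ is an independent standard Gaussian $2K\times K$ matrix. By the polar decomposition, $A$ is standard Gaussian, and $S^\top A=0$. Draw $B$ independently and run the algorithm. Its success probability $p\ge1/2$ is the same under both hypotheses, and success can be checked.

With probability $1-o(1)$, we have $\|S\|\le C\sqrt K$ and the $K$th singular value of $AB$ is at least $cK$. On success, $\|XY-AB\|_F\le2^{1-b}K^{-3/2}$. Then $XY$ also has $K$th singular value at least $cK$, so $X$ has rank $K$ and the same column space as $XY$.

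The first column $x$ of $X$ is therefore a nonzero integer vector with $|x|\le2^b\sqrt K$. It can be written as $x=XYv$ with $|v|\le C2^b/\sqrt K$. Hence

$$|S^\top x|=|S^\top(XY-AB)v|\le CK^{-3/2}.$$

Under continuous LWE, $x\cdot\zeta$ is congruent modulo $1$ to $O(1/K)+x\cdot g$. The noise $g$ is independent of $x$, so $x\cdot g$ has standard deviation at most $K^{-1/2}$. Under the other hypothesis, $x\cdot\zeta$ is uniform modulo $1$.

Accept when the algorithm succeeds, $x\ne0$, and $x\cdot\zeta$ is within $1/10$ of an integer. The acceptance probability is at least $p-o(1)$ in the first case and at most $p/5$ in the second. This is the required distinguisher. $\square$
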